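# Reversible planning with clear preferences: approximation governed by the risk of a route

Claude

*Autonomous unpublished manuscript*

## Abstract

In a partially-known environment, the number of beliefs grows exponentially with the number of unknowns. The PPCP planner of Likhachev and Stentz avoids many of them by forgetting the preferred outcomes of sensing. It is optimal when an optimal policy can afford to forget, but it comes with no subexponential bound on planning time. We show that forgetting does lead to a worst-case guarantee if moves can be undone. The guarantee is governed by the *risk* of a route, which is the expected number of blocked edges on it.

We assume independent Boolean unknowns, perfect sensing, undoable moves and integer costs, and we let $N$ bound the input length and the cost of giving up. Our planner runs in time $N^{O(L\log N)}$. Its expected cost is within $O(L\log^2 N)$ of every forgetful policy whose routes have risk at most $L$. In the stochastic Canadian traveller problem every policy is forgetful in our sense. We therefore obtain a quasi-polynomial-time polylogarithmic approximation on arbitrary undirected graphs whenever the routes of an optimal policy have polylogarithmic risk. Unless NP has randomized quasi-polynomial algorithms, no quasi-polynomial planner can improve the factor $L$ to $L^{1-\varepsilon}$, and neither forgetting nor undoing can be dropped from the general result.

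## 1. Introduction

A map may contain thousands of unknowns even though any sensible route crosses only a few. A robot may have a few doubtful passages between itself and its goal, chosen from a great many. A helicopter may inspect hundreds of landing sites, but it lands on only one. Exact planning in belief space does not benefit from this, because beliefs also record everything that was tried and abandoned.

Likhachev and Stentz [1] observed that each unknown often has a *clearly preferred* value, such as "traversable". Their planner, PPCP, builds a policy out of deterministic searches that do not retain preferred outcomes. It returns an optimal policy if some optimal policy never relies twice on the same preferred outcome. This assumption keeps each search small. It does not say whether the planning problem as a whole has become easier. Even for navigation on undirected graphs, known as the stochastic Canadian traveller problem (CTP) [2], exact planning is PSPACE-complete, and the general approximation guarantees we know of are linear in the number of uncertain edges or vertices [3].

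In this paper we show that the assumption does make the problem easier when the agent can undo its moves. We present an algorithm called RTP (Recursive Threshold Planning). It competes with every *forgetful* policy, a class that contains the policies in PPCP's condition and also allows unlimited backtracking. Suppose that the routes by which such a policy reaches the goal have an expected number of blocked edges at most $L$. RTP then comes within a factor $O(L\log^2N)$ of that policy in time $N^{O(L\log N)}$, where $N$ bounds the input length and the integer cost of giving up. The competing policy may be exponentially large and may meet any number of blockages before it finds its route.

We also prove three lower bounds for quasi-polynomial planners, assuming that NP has no randomized quasi-polynomial algorithms.

- The exponent of $L$ in the ratio is optimal, already for the undirected CTP.
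- Against policies that are not forgetful, the ratio must be almost polynomial in $N$, already for $L=3$.
- Without undoing, the ratio must be polynomial in $N$, already for $L=1$.

Sections 2 and 3 define the problem, forgetful policies and risk. Section 4 presents RTP and its analysis, and Section 5 applies it to navigation and to policies of bounded size. Section 6 proves the lower bounds. We close with related work, discussion and conclusions.

## 2. Planning with missing information

**Notations.** We are given a directed multigraph $G=(V,E)$ of states, a start $s$, a goal $t$, integer edge costs $c(e)\ge0$, and an integer $M\ge1$. Every path from $s$ to $t$ costs at least 1.

There is a set of independent hidden variables, each *good* or *bad* with given rational probabilities. An edge is either certain, and so always open, or controlled by one variable, in which case it is open exactly when that variable is good. As in [1], one variable may control many edges. We write $q(e)$ for the prior probability that $e$ is blocked. A *belief* $X$ is a record of the variables whose values are known.

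**Actions.** The agent has three kinds of action.

- It may *attempt* an edge $e$ that leaves its state, which reveals the controlling variable. If $e$ is open, the agent crosses it and pays $c(e)$. Otherwise it stays where it was and pays $2c(e)$.
- It may *undo* its most recent move that has not yet been undone, at the cost of that move.
- It may *give up* and pay $M$.

An execution ends when the agent reaches $t$ or gives up. Policies may be randomized and must terminate with probability one. The cost of a failed attempt follows the navigation example of [1]. The good value is clearly preferred: after crossing $e$, the agent can undo the move and continue as if $e$ had been blocked.

**Size and time.** Let $N\ge2$ be an upper bound on the input length and on $M$. A *planner* is a randomized algorithm that chooses the agent's actions. Its running time is the total computation during an execution. Quasi-polynomial means $2^{(\log N)^{O(1)}}$, and logarithms are binary unless stated otherwise.

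## 3. Forgetful policies and the risk of a route

**Definition 1.** A policy is *forgetful* if it never enters a previously unvisited state through an edge whose variable was known before that attempt.

The optimality condition of PPCP [1, Theorem 7] asks for an optimal policy that never executes an action whose variable is known to be good. Such a policy is forgetful. Definition 1 is more permissive, because it places no restriction on travel among visited states.

For each visited state other than $s$, take the edge by which it was first entered. These edges form a tree. If the execution reaches $t$, its *route* is the path from $s$ to $t$ in this tree.

**Definition 2.** The *risk* of a path $P$ is $\rho(P)=\sum_{e\in P}q(e)$. For an execution of cost $C$, let $C_L=C+M$ if it has a route of risk greater than $L$, and $C_L=C$ otherwise. For a policy $\pi$, let $\mathrm{cost}_L(\pi)=E[C_L]$.

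If all routes of $\pi$ have risk at most $L$, then $\mathrm{cost}_L(\pi)$ is its ordinary expected cost. The surcharge lets us also handle policies that exceed $L$ only rarely.

**Example.** Suppose a helicopter flies over a known map and inspects $m$ landing sites, each usable with a small probability. There are $3^m$ beliefs, and a good policy may see many bad outcomes. Yet every route contains one uncertain edge, so $L=1$. A route with a thousand uncertain edges, each blocked with probability $0.001$, also has risk 1.

## 4. The RTP algorithm

RTP fixes a price $\lambda$ per unit of cost. It follows a path whenever the chance of reaching the goal from the end of that path justifies the price. It measures this chance by simulating itself with one level of recursion fewer. We first give the algorithm, then define the objects against which we compare it, and finally prove the guarantee.

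### 4.1. Planning via nested searches

The inputs are integers $L\ge1$ and $2\le b\le N$. We may assume $L\le N$, since routes have fewer than $N$ edges. The parameter $b$ trades accuracy for time, and the main case is $b=2$. Set

$$\ell=\lceil\log_bN\rceil,\qquad D=2L(\ell+3),\qquad \kappa=b(\ell+1),\qquad \eta=\frac1{64N},\qquad I=\left\lceil\frac1\eta\ln\frac2\eta\right\rceil .$$

A *link* is either a single edge or a walk of risk at most $1/2$ and cost at most $M$. Given a state $a$ and a belief $X$, delete the edges known to be blocked. The *candidates* at $(a,X)$ are the remaining edges out of $a$ together with, for each state $v$, one cheapest walk from $a$ to $v$ of risk at most $1/2$ and cost at most $M$, if there is one. For $v=a$ we take the empty walk.

There are at most $2N$ candidates. They are found by one deterministic shortest-path search over pairs (state, cost so far), with risks as edge lengths.

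```
 1 procedure Explore(a, j)
 2   if j = 0 then return;
 3   repeat at most I times
 4     let X be the current belief;
 5     for each candidate P at (a, X)
 6       estimate by simulation the probability that Try(P, j) reaches t;
 7     if no estimate is at least λc(P)/2 + 2η then return;
 8     execute Try(P, j) for the first candidate P that passes this test;

 9 procedure Try(P, j)
10   attempt the edges of P in order, stopping at a blocked edge;
11   if the end v of P was reached then Explore(v, j − 1);
12   undo the moves made on line 10;

13 procedure Main()
14   for τ = 1, 2, 4, ... while τ ≤ M
15     λ = 1/(8κτ); Explore(s, D);
16   give up;
```

Fig. 1. The RTP algorithm. Execution stops as soon as the agent is at $t$.

Let $W_j(a,X)$ be the probability that Explore$(a,j)$ reaches $t$ when started with belief $X$. Define $S_j(P,X)$ in the same way for Try$(P,j)$. In particular, $W_j(t,X)=1$.

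Line 6 estimates $S_j(P,X)$ by running Try in independently sampled worlds consistent with $X$. Call an estimate *accurate* if its error is at most $\eta$. By Hoeffding's inequality, $O(N^2D\log N)$ samples make an estimate inaccurate with probability at most $\eta/(8NI^D)$. A run of Explore makes at most $4NI^D$ estimates, counting those in its recursive calls but not those inside simulations. Hence

$$E[\text{number of inaccurate estimates in a run}]\le\eta/2. \tag{1}$$

### 4.2. Explorations

The analysis compares RTP with an idealized process that grows a tree and pays for shortcuts in it. Fix $\lambda>0$, and define the *fee* of a link by

$$\mathrm{fee}(P)=\lambda c(P)+7\eta .$$

**Definition 3.** An *exploration from* $(a,X)$ is a randomized adaptive process with a bounded number of steps. It runs in a world drawn from the prior conditioned on $X$. It grows a tree whose nodes are labelled by states, starting from a root labelled $a$.

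In each step it chooses a node $u$ and *tests* an edge $e$ that leaves the label of $u$. If $e$ is open, $u$ receives a child labelled with the head of $e$. Each variable unknown in $X$ may be involved in at most one test.

The root is *marked* and has depth 0. Before seeing the outcome of a test, the exploration may mark the prospective child. To do so it names an *anchor*, which is a marked node on the path from the root to $u$. The tree path $P$ from the anchor through $e$ must be a link, and $\mathrm{fee}(P)$ is paid whatever the outcome. The depth of the mark is one more than the depth of its anchor.

The *gain* is 1 if the tree contains a marked node labelled $t$ and 0 otherwise, minus all fees. Let $U_j(a,X)$ be the supremum of the expected gain over explorations whose marks have depth at most $j$. Clearly $0\le U_j\le1$.

The next lemma shows where the assumptions enter. Part (b) uses clear preferences, and part (c) uses forgetting.

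**Lemma 1.**

(a) *If $X'$ extends $X$, every exploration from $(a,X)$ is also an exploration from $(a,X')$.*

(b) *If $X^+$ extends $X$ by good values only, then $U_j(a,X^+)\ge U_j(a,X)$.*

(c) *Let $a\ne t$ and $j\ge1$. For a nonempty link $P$ from $a$, let $v_P$ be its end and $p_P$ the probability, given $X$, that its last edge is open. Suppose that*

$$p_P\,U_{j-1}(v_P,X)\le\mathrm{fee}(P) \tag{2}$$

*for every such link that has no edge known to be blocked in $X$. Then $U_j(a,X)=0$.*

**Proof.** For (a), extending the belief only weakens the restriction on tests.

For (b), take an exploration from $(a,X)$. When it is about to test a variable that is unknown in $X$ and good in $X^+$, draw a private value for that variable from its prior. If the value is good, perform the test. Otherwise skip the test and its fee, and continue as if the edge were blocked. The tree has its original distribution, and the fees are no larger.

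For (c), consider the marks anchored at the root. If such a mark results in a node $v$, let $\Gamma_v$ be the gain of the subtree at $v$, counting only $v$ and the marks whose chain of anchors passes through $v$. The fee for $v$ itself is not part of $\Gamma_v$. Every other mark belongs to exactly one such family. Since $a\neq t$, the total gain is at most

$$\sum_{\text{marks anchored at the root}}\bigl(\mathbf 1[v\text{ is created}]\,\Gamma_v-\mathrm{fee}(P)\bigr). \tag{3}$$

Fix the history up to the creation of $v$. Continue the process, but answer all later tests outside the subtree of $v$ with private random values. No unknown variable is tested twice, so this does not change the distribution of $\Gamma_v$. The result is an exploration from $(v_P,X)$ of depth at most $j-1$. The conditional expectation of $\Gamma_v$ is therefore at most $U_{j-1}(v_P,X)$.

At the moment the mark is declared, $v$ is created with conditional probability $p_P$. If $p_P>0$, no edge of $P$ is known to be blocked, so (2) applies. Each term of (3) thus has nonpositive expectation. ∎

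### 4.3. Theoretical properties

The central step is that the success probability of Explore is at least the best gain, up to an error that does not grow with the depth. When Explore returns, no profitable exploration remains. Any gain that was available at the start must therefore have been collected as a chance of success.

**Lemma 2.** *For all $a$, $X$ and $0\le j\le D$, we have $W_j(a,X)\ge U_j(a,X)-\eta$.*

**Proof.** The claim is immediate if $a=t$ or $j=0$. Otherwise assume it for $j-1$. Call a belief $Y$ *exhausted* if

$$S_j(P,Y)\le\lambda c(P)/2+3\eta$$

for every candidate $P$ at $(a,Y)$. We first show that $U_j(a,Y)=0$ for every exhausted $Y$.

If a candidate $P$ ending at $v$ is open, following it adds only good values to $Y$. The induction hypothesis and Lemma 1(b) give

$$S_j(P,Y)\ge\Pr[P\text{ is open}\mid Y]\,\bigl(U_{j-1}(v,Y)-\eta\bigr). \tag{4}$$

Now take a link $P$ from $a$ with no edge known to be blocked. If $P$ is a single edge, it is a candidate, and (4) gives

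$$p_PU_{j-1}(v_P,Y)\le\lambda c(P)/2+4\eta\le\mathrm{fee}(P).$$

Otherwise some candidate with the same end has risk at most $1/2$ and cost at most $c(P)$. By the union bound, this candidate is open with probability at least $1/2$. Then (4) gives $U_{j-1}(v_P,Y)\le\lambda c(P)+7\eta$. So (2) holds in both cases, and Lemma 1(c) yields $U_j(a,Y)=0$.

Run Explore$(a,j)$ from $X$, and let $F$ be the event that it returns with an exhausted belief. If its estimates are accurate, a return on line 7 implies $F$. Moreover, each Try selected by an accurate estimate succeeds with conditional probability at least $\eta$. The probability that $I$ such calls all fail is at most $(1-\eta)^I\le\eta/2$. Together with (1), this gives

$$\Pr[\text{not }F]\le W_j(a,X)+\eta .$$

Run any exploration from $(a,X)$ of depth at most $j$ in the same world, with independent coins. Condition on a transcript of Explore that lies in $F$ and ends with belief $Y$. The unrevealed variables still have their prior distribution. By Lemma 1(a), the conditional expected gain is at most $U_j(a,Y)=0$. Outside $F$ the gain is at most 1. The expected gain is therefore at most $\Pr[\text{not }F]$. ∎

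The cost of Explore grows only linearly with the depth, because each success pays for at most one call at each level.

**Lemma 3.** *From any belief, the expected cost of Explore$(s,D)$ is at most $8D/\lambda$.*

**Proof.** Apart from its recursive call, Try$(P,j)$ costs at most $2c(P)$. If it is executed with belief $X$, its estimate passed the test on line 7 and is at most 1. Hence

$$\lambda c(P)/2\le S_j(P,X)+\mathbf 1[\text{its estimate is inaccurate}].$$

Here $S_j(P,X)$ is the conditional probability, given the past, that this call reaches $t$. For a fixed $j$, at most one call does so. The sum of these probabilities over the calls at level $j$ therefore has expectation at most 1. Summing over the levels and using (1) bounds the expected cost by $(4/\lambda)(D+1)\le8D/\lambda$. ∎

It remains to turn a forgetful policy into a shallow exploration. Height reduction for Steiner trees [6] works on a finished tree. Here each mark must be chosen before the rest of the tree is known, so we use a randomly shifted scale of costs.

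**Lemma 4.** *Let $\pi$ be forgetful and $\tau\le M$. There is an exploration from $(s,\emptyset)$ of depth at most $D$ that simulates $\pi$ and has the following properties. It creates a marked node labelled $t$ whenever the simulated execution has $C_L<\tau$. In every fixed world, its expected fees are at most $\lambda\kappa\tau+7\eta N$.*

**Proof.** Simulate $\pi$, and associate each visited state with the node created at its first visit. Whenever an attempt of $\pi$ reveals a new variable or enters a new state, test that edge at the node of its tail. The outcomes of all other actions are already known to the simulation.

Since $\pi$ is forgetful, no variable is tested twice. No edge is tested twice either, so there are at most $N$ tests. Stop before the sum of $c(e)$ over the tests would exceed $\tau$. Mark exactly those prospective nodes whose path from the root has risk at most $L$. This gives the first property, because $C_L<\tau\le M$ excludes both giving up and the surcharge.

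We next choose the anchors. Call the root a *break*. A prospective child $v$ of $u$ is also a break if the path to $v$ from the nearest break above it has risk greater than $1/2$. In that case its anchor is $u$, and its link is a single edge.

For the other nodes, draw one $\theta$ uniformly from $\{0,\dots,b^\ell-1\}$, independently of everything else. Let $d(v)$ be $\theta$ plus the cost of the tree path to $v$, so that $d(v)<b^{\ell+1}$. The *rank* of a child $v$ of $u$ is the largest $i\ge0$ with

$$\lfloor d(v)/b^i\rfloor\ne\lfloor d(u)/b^i\rfloor,$$

or $-1$ if there is no such $i$. Ranks lie between $-1$ and $\ell$. The anchor of $v$ is its nearest proper ancestor that is a break or has larger rank. The path from this anchor to $v$ has risk at most $1/2$ and cost at most $M$, so it is a link.

If $v$ has rank $i$, then $\lfloor d/b^{i+1}\rfloor$ is constant along its link. The link therefore costs less than $b^{i+1}$, and it costs 0 when $i=-1$. For a test of $e$ and $i\geq 0$, the rank is at least $i$ with probability at most $c(e)/b^i$ over the choice of $\theta$. The expected cost of the link is thus at most

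$$\sum_{i=0}^{\ell}b^{i+1}\,\frac{c(e)}{b^i}=\kappa\,c(e).$$

The same bound holds trivially for breaks. Summing over the tests gives the bound on the fees.

Finally, a path of risk at most $L$ contains at most $2L$ breaks, including the root. Between two breaks, ranks increase strictly along a chain of anchors, so the chain has at most $\ell+2$ nodes there. The depth is at most $2L(\ell+3)=D$. ∎

We can now state the main result.

**Theorem 1.** *RTP runs in time $N^{O(L\log_bN)}$. For every forgetful policy $\pi$, its expected cost is at most*

$$640\,D\kappa\cdot\mathrm{cost}_L(\pi)=O(bL\log_b^2N)\cdot\mathrm{cost}_L(\pi).$$

*For $b=2$, the ratio is $O(L\log^2N)$ and the time is $N^{O(L\log N)}$.*

**Proof.** A call at level $j$ does polynomial work and makes polynomially many real or simulated calls at level $j-1$. The time is therefore $N^{O(D)}$.

Number the rounds of Main by $i=0,\dots,J$, where $\tau=2^i$ and $2^J\le M<2^{J+1}$. Let $f_i$ be the probability that RTP has not reached $t$ after round $i$, and let $f_{-1}=1$. Run $\pi$ in the same world with independent coins, and let $C_L\ge1$ refer to that execution.

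Condition on the history of RTP at the start of round $i$. By Lemma 1(a), the exploration of Lemma 4 is valid for the current belief. By Lemma 2, the round fails with conditional probability at most

$$\Pr[C_L\ge2^i\mid\text{history}]+\lambda\kappa\tau+7\eta N+\eta\;\le\;\Pr[C_L\ge2^i\mid\text{history}]+\tfrac14 .$$

Averaging over the histories in which the round takes place gives

$$f_i\le\Pr[C_L\ge2^i]+f_{i-1}/4. \tag{5}$$

Let $A=\sum_{i=0}^{J+1}2^if_{i-1}$. By (5),

$$A\le1+\sum_{i\ge0}2^{i+1}\Pr[C_L\ge2^i]+A/2\le1+4E[C_L]+A/2,$$

so $A\le10E[C_L]$. By Lemma 3, round $i$ contributes at most $64D\kappa\,2^if_{i-1}$ to the expected cost. Giving up contributes $Mf_J\le2^{J+1}f_J$. The total is at most $64D\kappa A$. ∎

For fixed $L$ and $\varepsilon\in(0,1)$, the choice $b=\lceil N^\varepsilon\rceil$ gives ratio $O(N^\varepsilon)$ in polynomial time.

## 5. Applications

**Navigation in a partially-known terrain.** Call an instance *local* if all edges controlled by the same variable have the same head. A terrain with unknown cells and symmetric move costs is an example. In a local instance every policy is forgetful, since a variable is known to be good only after its head has been visited.

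**The Canadian traveller problem.** In the CTP, the edges of an undirected graph are blocked independently, and the traveller sees the status of an edge on reaching either endpoint. We assume nonnegative integer lengths, no path of length zero from $s$ to $t$, and a certain path of length $M$ from $s$ to $t$.

Replace each edge $\{u,v\}$ of length $c$ by a new state $x$. Add edges $u\to x$ and $v\to x$ of cost 0, controlled by one variable, and certain edges $x\to u$ and $x\to v$ of cost $c$. This instance is local.

A traveller's policy translates to it with the same cost and route risk, because observing an edge amounts to a free attempt and a free undo. Conversely, the traveller can follow RTP at no greater cost, by staying at $u$ while the agent is at a state $x$ entered from $u$. RTP gives up only at $s$, where the traveller takes the certain path.

**Corollary 1.** *For local instances, and for the CTP as just described, RTP is within $O(L\log^2N)$ of $\mathrm{cost}_L(\pi)$ for every policy $\pi$, in time $N^{O(L\log N)}$. In particular, if $L=(\log N)^{O(1)}$ bounds the risk of the routes of some optimal policy, RTP is a polylogarithmic approximation that runs in quasi-polynomial time.*

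**Policies that can be written down.** A planner that outputs an explicit policy tree can finish only if that tree is of manageable size. Such a policy has low risk with high probability, however long its routes are.

**Corollary 2.** *Given $K$, RTP can be run in time $N^{O(\log(KN)\log N)}$ so that its expected cost is within $O(\log(KN)\log^2N)$ of every forgetful policy that uses at most $K$ distinct routes. This includes every forgetful policy tree with at most $K$ leaves.*

**Proof.** The uncertain edges on a route of a forgetful policy have distinct variables. A route $P$ is therefore open with probability $\prod_{e\in P}(1-q(e))\le e^{-\rho(P)}$. Take $L=\max(1,\lceil\ln(KM)\rceil)$. The expected surcharge is at most $MKe^{-L}\le1$, so $\mathrm{cost}_L(\pi)$ is at most twice the expected cost of $\pi$. Apply Theorem 1. ∎

Thus, if PPCP's optimality condition is met by a policy tree of quasi-polynomial size, the optimum can be approximated within a polylogarithmic factor in quasi-polynomial time. Variables may be shared among edges in any way.

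## 6. Lower bounds

Throughout this section we assume that *NP has no bounded-error randomized quasi-polynomial-time algorithms*. The instances being reduced are taken to be sufficiently large.

### 6.1. The factor $L$

The factor $L$ arose in Lemma 3 from charging one success once per level. The next theorem shows that its exponent cannot be lowered, even at the price of any fixed power of $\log N$.

**Theorem 2.** *For all $\varepsilon\in(0,1)$ and $k\ge1$ there is an $r$ such that no quasi-polynomial-time planner has expected cost at most*

$$L^{1-\varepsilon}(\log N)^k\inf_\pi\mathrm{cost}_L(\pi)$$

*on all undirected CTP instances with $L\le(\log N)^r$.*

We reduce from the group Steiner problem on trees. Its input, of size $n$, is a rooted tree $T$ with edge costs and a family of vertex sets called groups. The task is to find a cheapest rooted subtree that touches every group. Halperin and Krauthgamer [8] give, for each fixed $\delta>0$, a randomized quasi-polynomial reduction from NP to approximating this problem within $\log^{2-\delta}n$. Under our assumption, no randomized quasi-polynomial algorithm achieves that ratio.

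**Proof.** *Preparing the tree.* At the loss of a constant factor, we may assume that $T$ has height at most $H=\lfloor\log n\rfloor+1$, that its costs are integers in $[1,2n^2]$, and that the root is in no group. This is standard (compare [9]), and we recall the argument.

Discard the groups that contain the root. Guess the largest edge cost in an optimal solution and delete all dearer edges. Rescale so that the guessed cost is $n$, and round each cost up to a positive integer. This loses at most a factor 2.

Next, partition the edges into heavy paths, so that each path from the root meets at most $H$ of them. Let $Q$ be a heavy path with top vertex $u$. Map each vertex of $Q$ at distance $d\ge1$ from $u$ to a node $(Q,\lceil\log d\rceil)$, joined to the image of $u$ by an edge of cost $2^{\lceil\log d\rceil}$. An initial piece of $Q$ of length $d$ maps to edges of total cost below $4d$. Conversely, the edge to $(Q,i)$ pays for an initial piece of $Q$ that contains all preimages of that node.

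The *price* of a rooted subtree is its cost divided by the number of groups it touches, or infinity if it touches none. Let $T^*$ have the least price $\sigma$, and let it touch $g^*$ groups. Then $1/n\le\sigma\le2n^3$. By the greedy set cover argument, an algorithm that finds a subtree of price at most $\beta\sigma$ yields an $O(\beta\log n)$-approximation. It suffices to achieve $\beta=O(\log^{1-\varepsilon/2}n)$ with constant probability, since the algorithm can be repeated.

*The instance.* Set

$$r=\lceil2k/\varepsilon\rceil,\qquad L=H^r,\qquad p=\frac1{2n},\qquad M=n^2(16n^4)^r,\qquad R=M^2 .$$

For an integer *weight* $w\ge1$, we define undirected graphs $G_i(w)$, each with a source and a sink. A *bank* consists of $R$ independent copies of such a graph in parallel. The graph $G_0(w)$ is one certain edge of length $nw$. For $i\geq1$, the graph $G_i(w)$ contains the vertices of $T$, with the root as its source, and a new sink $z$. It is completed as follows.

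- Each tree edge $f$ is replaced by a bank of $G_{i-1}(w\,c(f))$, with the parent as source and the child as sink.
- Each group $g$ has a vertex $y_g$, joined to $z$ by an edge of length 0 that is open with probability $p$.
- For each $v\in g$ there is a *bundle* of $R$ paths $v,x,y_g$, each with its own middle vertex $x$. The edge $vx$ has length 0 and is open with probability $1/(8M)$. The edge $xy_g$ is certain and has length 1.

The CTP instance is a bank of $G_r(1)$ from $s$ to $t$, together with a certain edge $st$ of length $M$. Its size is $N=n^{O(r^2)}$, and $L\le(\log N)^r$. Put $A_i=n(4\sigma/p)^i$. Then $A_i\ge n\ge1/\sigma$ and $nA_r\le M$.

*A cheap policy exists.* Suppose first that banks and bundles are infinite. To cross a bank, try its copies in turn. To try a copy of $G_i(w)$ with $i\ge1$, tour $T^*$ depth first, crossing its banks recursively. For each group $g$ that is touched, walk once to $y_g$ along an open path of a bundle. Continue to $z$ if $y_gz$ is open, and otherwise walk back. If the tour ends without success, return to the source.

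A copy succeeds with probability $1-(1-p)^{g^*}\ge pg^*/2$. We claim that the distinct edges used in crossing a bank of $G_i(w)$ have expected total length at most $wA_i$. This holds for $i=0$. For $i\ge1$, induction and Wald's identity give the bound

$$\frac{wA_{i-1}c(T^*)+g^*}{pg^*/2}\le\frac{2w}{p}(\sigma A_{i-1}+1)\le wA_i .$$

The whole walk is depth first, so it uses each edge at most twice. The number $L_i$ of uncertain edges on a route through $G_i$ satisfies $L_0=0$ and $L_i\le HL_{i-1}+2$. Hence $L_r\le H^r=L$.

In the finite instance, each bank or bundle runs out with probability at most $e^{-M/8}$. If this happens, walk back to $s$ and take the edge $st$. The resulting policy has

$$\mathrm{cost}_L\le2A_r+MNe^{-M/8}\le3A_r .$$

*A cheap policy reveals a subtree of low price.* Suppose a planner achieves the ratio $\alpha=L^{1-\varepsilon}(\log N)^k$. Its expected cost is then at most $3\alpha A_r$. Let

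$$\beta=4(24\alpha)^{1/r}=O(\log^{1-\varepsilon/2}n).$$

Simulate the planner in a sampled world. Call a copy of some $G_i(w)$ *live* while neither its sink nor the sink of any enclosing copy has been visited. A copy is *crossed* if, while it is live, the traveller enters its sink along one of its edges. A *leak* occurs when the traveller reaches a middle vertex $x$ whose neighbour $v$ is unvisited and finds $vx$ open.

Before any leak, the visited tree vertices of a live copy form a rooted subtree, and each edge of this subtree corresponds to exactly one crossed subcopy. To see this, consider the first visit to a non-root tree vertex $v$. Arrival through a bundle would require a leak. Arrival through the bank of a child would require that child to have been visited before $v$, which induction on time excludes. So $v$ is reached through the bank from its parent, which has already been visited.

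For the analysis, stop at the first of four events:

1. A leak occurs.
2. The next action would bring the cost to $M$ or more.
3. The goal is reached.
4. The visited subtree of some live copy has price below $\beta\sigma$.

Each opportunity for a leak requires arriving from $y_g$ at cost 1, and it reveals a fresh edge that is open with probability $1/(8M)$. Event 1 therefore has probability at most $1/8$. By Markov's inequality, event 2 has probability at most $3\alpha/n\le1/8$.

For event 3, let $a_i$ be the expected total weight of the copies of $G_i$ crossed by the stopping time. A copy with $i\ge1$ is crossed only if some edge $y_gz$ is found open while the copy is live. Such an edge is first seen from $y_g$ and is open with probability $p$. At that moment $g$ is touched by the visited subtree, whose price is at least $\beta\sigma$. Thus

$$\Pr[\text{the copy is crossed}]\le\frac{p}{\beta\sigma}\,E[\text{cost in }T\text{ of the subtree visited while the copy is live}].$$

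Multiplying by the weight of the copy and summing over copies gives $a_i\le(p/\beta\sigma)\,a_{i-1}$. The expected distance travelled is at least $na_0$. Event 3 therefore has probability

$$a_r\le\Bigl(\frac p{\beta\sigma}\Bigr)^r\frac{3\alpha A_r}{n}=3\alpha\Bigl(\frac4\beta\Bigr)^r=\frac18 .$$

So event 4 has probability at least $5/8$. The simulation need not know $\sigma$: it outputs the subtree of least price that appears in any live copy before a leak. This is a randomized quasi-polynomial algorithm with the required $\beta$, a contradiction. ∎

### 6.2. The role of forgetting

For constant $L$, Theorem 1 gives ratio $O(\log^2N)$ against forgetful policies. If the competing policy may use one good variable in many places, nothing comparable is possible.

**Theorem 3.** *For every $\varepsilon\in(0,1)$, no quasi-polynomial-time planner is within $2^{\log^{1-\varepsilon}N}$ of the best unrestricted policy, even on acyclic instances in which every path from $s$ to $t$ has three edges.*

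**Proof.** We use Label Cover. An instance of size $n_0$ is a regular bipartite graph with $n$ vertices and edge set $F$, a set of labels, and a set of allowed label pairs for each edge. By the PCP and parallel repetition theorems [11,12], there is a quasi-polynomial reduction from NP to distinguishing two cases. In the first, some labelling satisfies all edges. In the second, no labelling satisfies more than a fraction $\delta=2^{-\log^{1-\varepsilon/2}n_0}$ of them. Regularity is obtained by duplicating the vertices on each side of the usual biregular instance. We may assume $|F|\ge1/\delta$, since otherwise the cases are trivial to distinguish.

Let $K=\lfloor\delta^{-1/3}\rfloor$, $M=Kn|F|$ and $\mu=\lceil\ln M\rceil$. For each vertex $u$ and label $a$, create $M^2$ variables, each good with probability $1/|F|$. A *gate* for $(u,a)$ consists of $M^2$ parallel edges of cost 1, one controlled by each of these variables.

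For each $f=uv\in F$ and each allowed pair $(a,a')$, create a separate branch from $s$ to $t$. It consists of a gate for $(u,a)$, a gate for $(v,a')$, and an edge of cost 0. This last edge is controlled by a variable $h_f$ that is good with probability $\mu/|F|$. The size $N$ is polynomial in $n_0$.

In the first case, try the branches selected by a satisfying labelling, and remember one good variable for each vertex. Finding these variables costs at most $2n|F|$ in expectation, and the remaining travel costs at most $4|F|$. The policy gives up with probability at most $e^{-\mu}+ne^{-M}\le2/M$. Its expected cost is at most $8n|F|$.

In the second case, stop any policy before its cost exceeds $B=M/(16\mu)$. Let $Z$ be the set of pairs $(u,a)$ for which it has found a good variable. Then $E|Z|\le B/|F|$. Call $f$ *covered* if $Z$ contains both members of an allowed pair for $f$. The variable $h_f$ can be revealed only if $f$ is covered.

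The vertices with more than $K$ labels in $Z$ touch at most a fraction $2|Z|/(Kn)$ of the edges. Choosing a random label from $Z$ at every other vertex satisfies each remaining covered edge with probability at least $1/K^2$. Those edges therefore form a fraction at most $K^2\delta\le1/K$ of $F$. The probability of reaching $t$ within cost $B$ is thus at most

$$\mu\Bigl(\frac1K+\frac{2B}{Kn|F|}\Bigr)=\frac\mu K+\frac18\le\frac14 .$$

In the first case, a planner with ratio at most $K/(512\mu)$ has expected cost at most $B/4$, so it reaches $t$ within cost $B$ with probability at least $3/4$. One simulation then distinguishes the cases. Finally, $K/(512\mu)\ge2^{\log^{1-\varepsilon}N}$ for large instances. ∎

### 6.3. The role of undoing

**Theorem 4.** *If the undo action is removed, there is a $\delta>0$ such that no quasi-polynomial-time planner is within $N^\delta$ of the optimum, even on local instances with one uncertain edge on each path from $s$ to $t$.*

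**Proof.** It is NP-hard to distinguish satisfiable 3-CNF formulas with $m$ clauses from those in which at most $15m/16$ clauses can be satisfied [14]. After an initial edge of cost 1, build a directed chain of cost 0 in which the agent passes through one of two literal states for each Boolean variable. From each literal state, add an edge of cost 0 to $t$ for every clause that contains the literal. All edges of one clause share a hidden variable that is good with probability $p=\lceil\ln m\rceil/m$. Let $M=m$.

For a satisfiable formula, some policy gives up with probability at most $(1-p)^m\le1/m$ and has expected cost at most 2. Otherwise every policy gives up with probability at least $(1-p)^{15m/16}=\Omega(m^{-15/16})$. Polynomially many simulations of a planner with ratio $m^{1/32}$ would distinguish the two cases, and $N$ is polynomial in $m$. ∎

## 7. Related work

Clear preferences and the idea of forgetting preferred outcomes are due to Likhachev and Stentz [1]. PPCP does not require undoable moves, and it is exact under its condition. RTP gives up exactness in return for a bound on the total planning time.

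The CTP was introduced by Papadimitriou and Yannakakis [2]. Fried et al. [3] proved the stochastic version PSPACE-complete and asked how well it can be approximated. The guarantees they record come from competitive analysis [15] and are linear in the number of uncertain edges or vertices. Nikolova and Karger [16] solve directed acyclic graphs and certain graphs of disjoint paths exactly. Van Ee and Sitters [17] study adaptivity gaps and the case of searching a known graph for randomly placed targets, which corresponds to routes with one uncertain edge. Lim, Hsu and Lee [18] give a polylogarithmic approximation for a Bayesian variant whose prior is a list of possible worlds. An independent prior has exponentially many such worlds. We know of no earlier guarantee for general graphs that is governed by the risk of a route.

The closest algorithmic ancestor of RTP is the recursive greedy method of Charikar et al. [4] for directed Steiner trees, together with Zelikovsky's height reduction [6]. Chekuri and Pál [19] and Ghuge and Nagarajan [20] developed recursive greedy algorithms for submodular objectives. Those algorithms choose a fixed path or tree. In our setting the available tree depends on the observations, which is what Lemmas 1, 2 and 4 address.

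Several other ingredients are borrowed. Nested simulation follows sparse sampling [5]. Accepting an option when its chance of success justifies its price goes back at least to Weitzman [21]. Replacing real tests by private random values is common in the study of adaptivity gaps [22], and recurrences such as (5) are standard for latency objectives [7]. Theorem 2 amplifies a hardness gap by substituting an instance into its own edges, as was done for longest paths in [10]. The counting of labels in Theorem 3 is the usual argument for the minimization form of Label Cover [13].

## 8. Discussion and future work

The main limitation of Theorem 1 is that its running time is exponential in $L$. It gives no efficient algorithm for instances whose good routes all have polynomially large risk. Theorem 2 limits the ratio, but it does not show that this running time is necessary. Whether a ratio polynomial in $L$ and $\log N$ can be achieved in quasi-polynomial time for all $L$ remains open. The exact power of $\log N$ in the ratio is also open.

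RTP is intended as a proof of what can be guaranteed. Its constants are large, its running time depends on the numerical value of $M$, and we have not evaluated it experimentally. It also remembers all of its observations. Forgetting restricts only the policies with which it competes.

Likhachev and Stentz hoped for general suboptimality bounds in the cases where their condition fails. For local instances, Corollary 1 gives such a bound for a different planner. For shared variables, Theorem 3 shows that no quasi-polynomial planner has a comparable bound. It would be useful to understand the cases in between, such as path clearance, where each variable controls a connected region of a planar map.

## 9. Conclusions

When moves can be undone, a planner can compete with all forgetful policies of route risk at most $L$ within a factor $O(L\log^2N)$, in time $N^{O(L\log N)}$. Under a standard complexity assumption, the exponent of $L$ in this ratio is optimal for quasi-polynomial planners, and both forgetting and undoing are needed. Forgetting preferred outcomes was introduced to keep individual searches small. For routes of bounded risk, it also makes the difference between a polylogarithmic and an almost polynomial approximation ratio.
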